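# Federated Submodular Maximization: A Short Proof of the Round and Bit Complexity Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Rafiey, Namani and Charalambides (2025) gave two federated algorithms for maximizing a monotone submodular function over a matroid of rank $r$ on $m$ elements. Each sampled client sends $\tilde O(d)$ bits per round, and the algorithms reach a $(\frac12-O(\varepsilon))$-approximation in $r$ and $O(\varepsilon^{-2}\log m\log(r/\varepsilon))$ rounds, respectively. We give one short proof of both guarantees. It analyzes the algorithms on the estimates they receive, treated as arbitrary nonnegative numbers, and passes to the true objective only at the end. It needs no inductive threshold invariant, no exchange ordering, no padding of the solution, and no conditioning on accurate estimates. It also reduces the main factor in the required number of clients to its square root. The printed pseudocode of the second algorithm needs two small corrections, without which its guarantee is false; we state both and give a counterexample.

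## 1. Introduction

Many subset selection tasks, such as coverage and facility location, have objectives with diminishing returns. A function $F:2^E\to\mathbb R$ is *submodular* if
$$F(S\cup\{e\})-F(S)\ \ge\ F(T\cup\{e\})-F(T)\qquad\text{whenever } S\subseteq T,\ e\notin T.$$
For monotone $F$ and a matroid constraint, the greedy algorithm obtains half of the optimum (Fisher et al., 1978). In a federated system the server cannot evaluate $F$. It must work from short reports sent by a sample of the clients.

**Problem definition and setting.** Each of $n$ clients holds a monotone submodular function $f_i:2^E\to\mathbb R_{\ge0}$ with $f_i(\emptyset)=0$, where $|E|=m$. Given a matroid $\mathcal M=(E,\mathcal I)$ of rank $r$, the server seeks an independent set whose value approximates
$$\mathrm{OPT}=\max_{S\in\mathcal I}F(S),\qquad F=\frac1n\sum_{i=1}^n f_i .$$

**Client participation and bit complexity.** In each round, $K$ random clients each report at most $d$ random marginal values. Rafiey, Namani and Charalambides (2025), henceforth RNC, studied the trade-off between $K$, $d$ and the number of rounds. Their main results are their Theorems 3.1 and 4.1, and we keep this numbering. We write
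$$\lambda=\max_{e,i}f_i(\{e\}),\qquad \kappa=\lambda/\mathrm{OPT}.$$

### 1.1. Our contributions

- **One proof for both theorems.** Give each element a weight $w(e)$, the smallest estimate it received relative to a subset of the output. Let $G$ be the total estimated gain of the output, and let $O$ be an optimal basis. The first algorithm satisfies $w(O)\le G$, and the second nearly does so in expectation. These facts use neither submodularity nor accuracy. One deterministic lemma turns them into the factor $\frac12$.

- **Fewer clients.** Because the estimation error enters only at the end, it is easy to allow it a relative part as well as an additive part. This gives the bounds in Table 1.

- **A corrected statement.** The second algorithm must test the empty prefix, and its thresholds must start at the scale of $F$. Both corrections restore rules of the centralized algorithm on which it is based.

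| Method | Approximation | Rounds | Clients per round (RNC) | Clients per round (here) |
|---|---|---|---|---|
| Algorithm 1 | $\frac12-\varepsilon$ | $r$ | $\tilde O\big((\kappa mr/d)^2\varepsilon^{-2}\big)$ | $\tilde O\big((\kappa mr/d)\,\varepsilon^{-2}\big)$ |
| Algorithm 2 | $\frac12-3\varepsilon$ | $O(\varepsilon^{-2}\log m\log\frac r\varepsilon)$ | $\tilde O\big((\kappa mr^2/d)^2\varepsilon^{-2}\big)$ | $\tilde O\big((\kappa mr^2/d)\,\varepsilon^{-2}\big)$ |

*Table 1.* The bounds of RNC are written in units where $\mathrm{OPT}=1$, so that their additive error is a relative one. The factors in parentheses are at least $1$ for every permitted $d$, since $\mathrm{OPT}\le r\lambda$.

### 1.2. Related work

The closest work is the adaptive sequencing algorithm of Balkanski, Rubinstein and Singer (2019). Theirs is the simplest earlier analysis we know, and it assumes exact values. It proves by induction that the threshold nearly dominates every feasible marginal at all times. It deduces that each inserted element is nearly the best available in expectation. It then pairs the output with an optimal basis through an exchange ordering, and treats separately outputs with fewer than $r$ elements. Chekuri and Quanrud (2019) obtain a comparable guarantee by sampling and pruning blocks, and Ene et al. (2019) use the multilinear extension.

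RNC follow Balkanski et al. and carry the estimation error through the argument. This raises a further difficulty. The event that all estimates are accurate depends on which elements are drawn, so the draws need not remain uniform after conditioning on it.

We keep three observations of Balkanski et al.: the candidate set shrinks geometrically, a feasible element is discarded only if it fails the threshold test, and an inserted element passes that test with probability at least $1-\varepsilon$. In place of the remaining steps we sort the optimal basis by weight, as in the classical proof for linear objectives (Rado, 1957; Gale, 1968; Edmonds, 1971).

The other ingredients also have precedents. Linear weights built from marginals appear, for example, in Feldman and Zenklusen (2015). Goundan and Schulz (2007) analyze greedy with approximate marginals. Chernoff bounds with both relative and additive error are used by Badanidiyuru and Vondrák (2014). Schwartzman (2024) balances the two kinds of error to get batch sizes linear in the rank for mini-batch greedy, which is close to the case $d=m$ of Algorithm 1. Our contribution is to run the whole combinatorial argument on the estimates, so that these ingredients no longer interact.

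## 2. Preliminaries

Write $F(e\mid T)=F(T\cup\{e\})-F(T)$. Monotonicity and submodularity give $0\le f_i(e\mid T)\le\lambda$. To exclude trivial cases, assume $m\ge2$, $\mathrm{OPT}>0$, $0<\varepsilon\le\frac12$ and $0<\delta<1$.

**Matroids.** An element $e$ *extends* $T$ if $e\notin T$ and $T\cup\{e\}\in\mathcal I$. In that case it also extends every subset of $T$. The augmentation axiom says that if $T,U\in\mathcal I$ and $|T|<|U|$, then some element of $U$ extends $T$.

**Communication rounds.** The server lists $Q$ queries of the form $(e,T)$ and selects a uniformly random set $A$ of $K$ clients. Each selected client independently chooses $\min(d,Q)$ distinct queries uniformly at random and reports $f_i(e\mid T)$ for them. With $p=\min(1,d/Q)$, the server's estimate is
$$\widehat F(e\mid T)=\frac1{Kp}\sum_{i\in A\text{ answering }(e,T)}f_i(e\mid T).$$
Counting a number as $\tilde O(1)$ bits, as RNC do, each client sends $\tilde O(d)$ bits.

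**Parameters.** Consider an algorithm with at most $R$ rounds of at most $q$ queries each. Integers $1\le K\le n$ and $1\le d\le q$ are *admissible* if either $(K,d)=(n,q)$ or
$$Kd\ \ge\ \frac{2\kappa qr}{\varepsilon^2}\,\ln\frac{3Rq}{\delta}.\tag{1}$$
An admissible pair always exists. Every $d\le q$ can be used once there are enough clients to satisfy (1).

**Randomness.** Let $\omega$ denote all the sampling randomness, drawn in advance. For each round it contains the set $A$ and, for each client, a uniformly random ordering of $\{1,\dots,q\}$. The client answers the first $\min(d,Q)$ list positions in its ordering that are at most $Q$. We write $\mathbb E_\omega$ for the expectation over the server's remaining random choices *with $\omega$ fixed*.

## 3. Low bit complexity in $r$ rounds

The first algorithm of RNC is greedy on the estimates.

> **Algorithm 1.** Start with $S=\emptyset$ and repeat $r$ times:
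>
> 1. Run a round on the queries $(e,S)$ for $e\in E\setminus S$.
> 2. Among the elements that extend $S$, insert one with the largest estimate, breaking ties in a fixed order.

Here $q=m$ and $R=r$.

**Theorem 3.1.** *For every admissible $(K,d)$, Algorithm 1 uses $r$ rounds and $\tilde O(d)$ bits per client per round. It returns $S\in\mathcal I$, and with probability at least $1-\delta$,*
$$F(S)\ge\left(\tfrac12-\varepsilon\right)\mathrm{OPT}.$$

RNC take $d\le m-r$ and presuppose enough clients to draw their sample. The theorem covers that regime. With too few clients one must allow $d=m$ (Appendix B).

## 4. $O(\log m)$ communication rounds

The second algorithm inserts a prefix of a random feasible sequence in each round. Let $L=\lceil\varepsilon^{-1}\ln(r/\varepsilon)\rceil$.

> **Algorithm 2.** Set $S=\emptyset$. Run a round on the queries $(e,\emptyset)$ for $e\in E$. Let $\tau_0$ be the largest estimate of an element that extends $\emptyset$.
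>
> In phase $k=1,\dots,L$, set $\tau_k=(1-\varepsilon)^k\tau_0$ and $X=E$, and repeat while $X\ne\emptyset$:
>
> 1. Draw $a_1,\dots,a_{r'}$, where $a_{j+1}$ is uniform among the elements of $X$ that extend $T_j=S\cup\{a_1,\dots,a_j\}$. Stop when there is no such element.
> 2. If $r'>0$, run a round on the queries $(e,T_j)$ for $e\in X$ and $0\le j<r'$, listed in a fixed order of the pairs $(e,j)$.
> 3. Put $X_{r'}=\emptyset$, and for $j<r'$ put
> $$X_j=\{e\in X:\ e\text{ extends }T_j,\ \widehat F(e\mid T_j)\ge\tau_k\}.$$
> 4. Let $j^*$ be the least $j\ge0$ with $|X_j|\le(1-\varepsilon)|X|$. Set $S\leftarrow T_{j^*}$ and $X\leftarrow X_{j^*}$.

The length $r'=\operatorname{rank}(S\cup X)-|S|$ does not depend on the draws. Here $q=mr$. Step 4 shrinks $X$ by a factor $1-\varepsilon$ or better, so the number of rounds is at most $R=1+L\lceil\varepsilon^{-1}\ln m\rceil$.

**The two corrections.** The pseudocode of RNC tests only the prefixes $j\ge1$, so it inserts $a_1$ untested. We start at $j=0$. It also starts the threshold at $\lambda$, which can be arbitrarily larger than $\mathrm{OPT}$. We spend one round estimating the best singleton instead. Appendix B shows that the printed rules fail. It also shows that the second correction is unnecessary when $\lambda\le\mathrm{OPT}$, an inequality that RNC assert in a footnote.

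**Theorem 4.1.** *For every admissible $(K,d)$, Algorithm 2 uses $O(\varepsilon^{-2}\log m\log(r/\varepsilon))$ rounds and $\tilde O(d)$ bits per client per round. It returns $S\in\mathcal I$, and with probability at least $1-\delta$ over $\omega$,*
$$\mathbb E_\omega[F(S)]\ge\left(\tfrac12-3\varepsilon\right)\mathrm{OPT}.$$

For both algorithms, feasibility holds by construction, and the rounds and bits were counted above. Appendix A proves the approximation guarantees.

## 5. Conclusion and discussion

Both guarantees come from comparing the estimated gain of the output with the estimated weight of an optimal basis. That comparison holds for arbitrary nonnegative estimates. The quality of the estimator matters only through one number, the largest excess error of the run, which Lemma A.1 bounds. We have not revisited the amplification and privacy extensions of RNC.

## A. Proofs

Besides the inequalities of Jensen and Markov, we cite only Maclaurin's inequality (Hardy et al., 1952): if $z_1,\dots,z_n\ge0$ and $A$ is a uniformly random $K$-subset of $\{1,\dots,n\}$, then $\mathbb E\prod_{i\in A}z_i\le(\frac1n\sum_i z_i)^K$.

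For a run of either algorithm, let $\Delta\ge0$ be the least number such that every estimate of the run satisfies
$$|\widehat F(e\mid T)-F(e\mid T)|\ \le\ \varepsilon F(e\mid T)+\Delta.\tag{2}$$

**Lemma A.1 (Sampling).** *If $(K,d)$ is admissible, then $2r\,\mathbb E_\omega[\Delta]\le\varepsilon\,\mathrm{OPT}$ with probability at least $1-\delta$.*

*Proof.* If $(K,d)=(n,q)$, then $\Delta=0$. So assume (1). Condition on the run up to the sampling step of some round, and fix a query $(e,T)$ of that round. Put
$$y_i=\frac{f_i(e\mid T)}\lambda\in[0,1],\qquad Y=\frac{Kp}\lambda\widehat F(e\mid T),\qquad \mu=\frac{Kp}\lambda F(e\mid T).$$
For $s=\pm\varepsilon$ we have $\exp(sy_i)\le1+(s+\varepsilon^2)y_i$. By Maclaurin's inequality,
$$\mathbb E\exp(sY)=\mathbb E\prod_{i\in A}\big(1-p+p\exp(sy_i)\big)\le\Big(1+\frac{(s+\varepsilon^2)\mu}K\Big)^K\le\exp\big((s+\varepsilon^2)\mu\big).$$
Adding the bounds for the two signs shows that $Z=\exp\big(\varepsilon(|Y-\mu|-\varepsilon\mu)\big)$ has mean at most $2$.

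Let $c=\varepsilon Kd/(\lambda q)$. Since $p\ge d/q$, either $\Delta=0$ or $\exp(c\Delta)\le Z$ for one of the at most $Rq$ queries. Hence $\mathbb E\exp(c\Delta)\le1+2Rq\le3Rq$. The inequalities of Jensen and Markov, together with (1), give
$$\Pr\Big[\mathbb E_\omega[\Delta]>\frac{\varepsilon\,\mathrm{OPT}}{2r}\Big]\le3Rq\,\exp\Big(-\frac{\varepsilon^2Kd}{2\kappa qr}\Big)\le\delta.\qquad\square$$

Now let $S=\{s_1,\dots,s_\ell\}$ be the output, in order of insertion. We use three definitions.

- The *estimated gain* is $G=\sum_{t}\widehat F(s_t\mid\{s_1,\dots,s_{t-1}\})$, each estimate being taken from the round that inserted $s_t$.
- The *weight* $w(e)$ is the smallest estimate $\widehat F(e\mid T)$ of the run with $T\subseteq S$. The first round supplies at least one.
- $O=\{o_1,\dots,o_r\}$ is an optimal basis, sorted so that $w(o_1)\ge\dots\ge w(o_r)$. Put $w(O)=\sum_t w(o_t)$.

**Lemma A.2 (Reduction to weights).** *In every run:*

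*(a) $(1-\varepsilon)(\mathrm{OPT}-F(S))\le w(O)+r\Delta$ and $G\le(1+\varepsilon)F(S)+r\Delta$.*

*(b) If $T\in\mathcal I$ and $|T|<t\le r$, then $w(o_t)\le w(e)$ for some $e$ that extends $T$.*

*Proof.* (a) By monotonicity and submodularity, $\mathrm{OPT}-F(S)\le\sum_{o\in O}F(o\mid S)$, and $F(o\mid S)\le F(o\mid T)$ for $T\subseteq S$. So (2) gives $(1-\varepsilon)F(o\mid S)\le w(o)+\Delta$, and summing proves the first inequality. For the second, apply (2) to each term of $G$ and telescope.

(b) One of $o_1,\dots,o_t$ extends $T$. $\square$

### A.1. Proof of Theorem 3.1

Let $T=\{s_1,\dots,s_{t-1}\}$. Every $e$ that extends $T$ has $w(e)\le\widehat F(e\mid T)\le\widehat F(s_t\mid T)$. By Lemma A.2(b), $w(o_t)\le\widehat F(s_t\mid T)$, and summing over $t$ gives $w(O)\le G$. Lemma A.2(a) then yields
$$2F(S)\ge(1-\varepsilon)\mathrm{OPT}-2r\Delta .$$
The run is determined by $\omega$, so Lemma A.1 gives $2r\Delta\le\varepsilon\,\mathrm{OPT}$ with probability at least $1-\delta$. $\square$

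### A.2. Proof of Theorem 4.1

An element inserted in phase $k$ has *price* $\tau_k$. Let $P$ be the total price of $S$. Let $S_k$ be the solution after phase $k$, with $S_0=\emptyset$.

**The prices cover $w(O)$.** If $e$ extends $S_k$, then $w(e)\le\tau_k$. For $k=0$ this follows from the definition of $\tau_0$. For $k\ge1$, the element $e$ left $X$ during phase $k$, at a step that set the solution to some $T\subseteq S_k$. Since $e$ extends $T$, it left because $\widehat F(e\mid T)<\tau_k$.

Given $t\le r$, take the largest $k$ with $|S_k|<t$. By Lemma A.2(b), $w(o_t)\le\tau_k$. Either $k=L$, or $s_t$ was inserted in phase $k+1$ at price $(1-\varepsilon)\tau_k$. Summing over $t$,
$$w(O)\le\frac P{1-\varepsilon}+r\tau_L.\tag{3}$$

**The estimated gain covers the prices.** Fix $\omega$, an iteration of steps 1–4, and a position $j$. Condition on the earlier iterations and on $a_1,\dots,a_j$. This determines $X_0,\dots,X_j$, and hence whether $a_{j+1}$ will be inserted. If it will, then $|X_j|>(1-\varepsilon)|X|$, and $a_{j+1}$ is uniform on a set between $X_j$ and $X$. So with probability at least $1-\varepsilon$ its estimated gain is at least its price, and otherwise that gain is nonnegative. Summing over iterations and positions gives, for every $\omega$,
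$$\mathbb E_\omega[G]\ge(1-\varepsilon)\,\mathbb E_\omega[P].\tag{4}$$

**Conclusion.** Put $v=\mathbb E_\omega[F(S)]$ and $D=r\,\mathbb E_\omega[\Delta]$. By the choice of $L$ and by (2), $r\tau_L\le\varepsilon\tau_0\le\varepsilon\big((1+\varepsilon)\mathrm{OPT}+\Delta\big)$. Combining Lemma A.2(a) with (3) and (4),
$$(1-\varepsilon)(\mathrm{OPT}-v)\le\frac{(1+\varepsilon)v+D}{(1-\varepsilon)^2}+(1+\varepsilon)(\varepsilon\,\mathrm{OPT}+D).$$
Multiply by $(1-\varepsilon)^2$. Since $v\le\mathrm{OPT}$, $(1-\varepsilon)^3\ge1-3\varepsilon$ and $(1-\varepsilon)^2(1+\varepsilon)\le1$, we obtain
$$2v\ge(1-4\varepsilon)\mathrm{OPT}-2D.$$
By Lemma A.1, $2D\le\varepsilon\,\mathrm{OPT}$ with probability at least $1-\delta$. In that case $v\ge(\frac12-3\varepsilon)\mathrm{OPT}$. $\square$

## B. Why the corrections are needed

This appendix is not used in the proofs. Take the uniform matroid of rank one and a distinguished element $e^*$. Let $f_1(S)=1$ if $e^*\in S$ and $f_1(S)=0$ otherwise, and let all other $f_i$ vanish. Then $\lambda=1$, $\mathrm{OPT}=1/n$ and $\kappa=n$.

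**The empty prefix.** If only $j\ge1$ is tested, the first iteration inserts a uniformly random element, whatever the clients report. The expected value is $\mathrm{OPT}/m$ for all $K$ and $d$.

**The initial threshold.** Suppose that $j=0$ is tested, but the thresholds start at $\lambda$ and there are $O(\varepsilon^{-1}\log(r/\varepsilon))$ phases. Fix $m$ and $\varepsilon$, and let $n\to\infty$. The thresholds stay above a positive constant, the number of estimates is bounded, and each estimate has mean at most $1/n$. By Markov's inequality, the output is empty with probability tending to $1$, for all $K$ and $d$.

One can keep the first threshold $\tau_1=\lambda$ and omit the preliminary round by taking $L\ge1+\varepsilon^{-1}\ln(\kappa r/\varepsilon)$. In the proof, set $\tau_0=\lambda/(1-\varepsilon)$ and include $\lambda$ in the minimum that defines $w(e)$. Lemma A.2 still holds because $F(e\mid S)\le\lambda$, and $r\tau_L\le\varepsilon\,\mathrm{OPT}$ holds directly. The rest is unchanged. In particular, if $\lambda\le\mathrm{OPT}$, then Theorem 4.1 holds with the original initialization and the same round bound.

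**The number of clients.** In the same instance, the server learns nothing about $e^*$ unless it samples client 1. This has probability at most $RK/\kappa$, so $K$ must grow with $\kappa$. Schwartzman (2024) notes the same obstruction to uniform sampling.

Finally, the restriction $d\le m-r$ in Algorithm 1 requires a supply of clients. Take $n=1$, $m=2$, $r=1$ and an additive function with values $1$ and $\frac1{10}$. With $d=1$, the server selects whichever element was reported, and so obtains $\mathrm{OPT}/10$ with probability $\frac12$.
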